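# A Factorial Threshold for the Age of Secant Equations in Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel's local convergence theory for the multiple secant Broyden, PSB, DFP, and BFGS methods allows each iterate to be used for a bounded number of iterations. We determine how far this restriction can be relaxed. We make the usual smoothness and nonsingularity assumptions, and require that each update include the current secant equation and use uniformly independent directions. If the iterate $x_l$ is used for at most $q^{l+1}\,l!$ iterations, with $q$ fixed, all four methods remain locally q-superlinearly convergent. If it may be used for $(l!)^\beta$ iterations, with any $\beta>1$, this is false for all four in every dimension $n\ge3$. For suitable functions and choices of past iterates, and from arbitrarily good starting data, the error ratios are unbounded, and the Broyden and PSB matrices can become singular. The BFGS method nevertheless retains local r-linear convergence with no age limit.

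## 1. Introduction

A multiple secant method for solving $F(x)=0$, where $F:R^n\to R^n$, takes the steps

$$x_{k+1}=x_k+s_k,\qquad A_ks_k=-F(x_k). \tag{1.1}$$

After each step it selects indices $k=l_1>l_2>\dots>l_{p_k}\ge0$ and forms $S_k,Y_k\in R^{n\times p_k}$ with columns

$$S_ke_j=x_{k+1}-x_{l_j},\qquad Y_ke_j=F(x_{k+1})-F(x_{l_j}). \tag{1.2}$$

Schnabel [1983] studied four updates that satisfy $A_+S=Y$. For nonlinear equations, the generalized Broyden update is

$$A_+=A+(Y-AS)S^+,\qquad S^+=(S^TS)^{-1}S^T. \tag{1.3}$$

For minimization, where $F=\nabla f$, one first perturbs $Y$ so that $S^TY$ is symmetric. We use Schnabel's Algorithm 3.1 for this purpose and recall it in Section 3.1. The generalized PSB and DFP updates are

$$A_+=A+(Y-AS)W^T+W(Y-AS)^T-W(Y-AS)^TSW^T, \tag{1.4}$$

with $W=S(S^TS)^{-1}$ and $W=Y(S^TY)^{-1}$ respectively. The generalized BFGS update is

$$A_+=A+Y(S^TY)^{-1}Y^T-AS(S^TAS)^{-1}S^TA. \tag{1.5}$$

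The convergence theory restricts both the independence and the age of the selected points. Let $\hat S_k$ be $S_k$ with its columns scaled to unit length, and let $K(\cdot)$ be the $l_2$ condition number. Given $c\ge1$ and *lifetimes* $q_l\ge1$, we call an iteration *admissible* if, for every $k$,

$$K(\hat S_k)\le c \tag{1.6}$$

and

$$k+1-l\le q_l\quad\text{for every selected index } l. \tag{1.7}$$

Schnabel obtains local q-superlinear convergence for constant lifetimes (his Corollary 2.6 and Sections 3.4-5). He writes the independence condition as $K(S_k)\le c$, without scaling. Taken literally, that condition makes all columns comparable in length, so it permits only $p_k=1$ once the errors decrease rapidly. The selection rules he discusses test angles, and the updates do not depend on column scaling. All our results, including the counterexamples, refer to the scaled condition (1.6).

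An age limit enters the theory because the bounded deterioration argument of Broyden, Dennis, and Moré [1973] adds up the errors of all the secant equations imposed. It is not obvious that any limit is needed, since near the solution even the oldest equation is accurate. We show that a limit is needed, and locate it. For $n\ge3$, $c\ge10$, and $q_l=(l!)^\beta$ with $\beta\ge0$, *each of the four methods is guaranteed to be locally q-superlinearly convergent for all admissible selections if and only if $\beta\le1$.*

Section 2 treats nonlinear equations. It shows that the angle test of Schnabel and Frank [1983], with its age limit removed, can converge only linearly on a quadratic map of the plane. It then proves superlinear convergence for factorial lifetimes. Section 3 extends this theorem to the symmetric updates, and shows that the BFGS method converges r-linearly whatever the lifetimes. Section 4 contains the main result, the counterexamples for $\beta>1$.

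We know of no earlier result on the largest permissible lifetimes. The method of Gay and Schnabel [1978] has bounded ages, as do recent methods with a fixed window such as those of Lee and Sun [2025]. Scieur, Liu, Pumir, and Boumal [2021] give a rate for unlimited memory on quadratic functions, where old equations remain exact. Bierlaire, Crittin, and Thémans [2007] prove local convergence for a method that fits past iterates by least squares instead of interpolating them.

Several of our tools are borrowed.

- Passing from a sum of squared error ratios to a rate of the form $k^{-k/2}$ follows Rodomanov and Nesterov [2022] and Jin and Mokhtari [2023].
- The potential function in Section 3 is that of Byrd and Nocedal [1989]. The block trace and determinant identities appear in Gao and Goldfarb [2018].
- Prescribing iterates and gradients first, and interpolating afterwards, is a standard way to build counterexamples; see Dai [2002] and Liu, Li, and Wen [2026].
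- Nearly dependent points are known to ruin the secant method (Ortega and Rheinboldt [1970]). We reproduce their effect with well conditioned updates, using alternating projections in the manner of Kaczmarz [1937].

The *standard assumptions* are that $F(x_*)=0$, that $F'$ is Lipschitz continuous near $x_*$ with constant $\gamma$, and that $J_*=F'(x_*)$ is nonsingular. For the symmetric updates, $F$ is a gradient and $A_0$ is symmetric. For DFP and BFGS, $J_*$ is positive definite. An iteration stops if it reaches $x_*$. We write $\|\cdot\|$ for the $l_2$ norm, and

$$\varepsilon_k=\|x_k-x_*\|,\qquad r_k=\varepsilon_{k+1}/\varepsilon_k,\qquad \omega_k=\max\{\varepsilon_{k+1},\varepsilon_{l_1},\dots,\varepsilon_{l_{p_k}}\}.$$

Angles between vectors are angles between the lines they span.

## 2. Old secant equations for nonlinear equations

We begin with two formulas that are used again in Section 4. Write $F(x_k)=x_k+\nu_k$ and $A_k=I+E_k$. Then (1.1) gives

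$$s_k=-(I+E_k)^{-1}(x_k+\nu_k),\qquad x_{k+1}=-E_ks_k-\nu_k. \tag{2.1}$$

Suppose that $n=2$, and that update $k$ is (1.3) with the points $x_k$ and $x_l$. If (1.6) holds and $\|x_l-x_{k+1}\|\ge\|s_k\|$, the two secant equations give

$$E_{k+1}=\nu_lh^T+O\!\left(\frac{\|\nu_k\|+\|\nu_{k+1}\|}{\|s_k\|}\right),\qquad h^Ts_k=0,\quad h^T(x_l-x_{k+1})=1. \tag{2.2}$$

The rule of Schnabel and Frank scans the past iterates from newest to oldest. It accepts a column whose angle with the span of the columns already accepted exceeds $45^\circ$.

**Example 2.1.** Apply this rule with $p_k\le2$ and no age limit to

$$F(x)=x+x[1]^2\begin{bmatrix}1\\2\end{bmatrix}+x[2]^2\begin{bmatrix}2\\1\end{bmatrix},\qquad x_0=\begin{bmatrix}t\\0\end{bmatrix}+O(t^2),\qquad A_0=I+t\begin{bmatrix}1&2\\3&1\end{bmatrix}+O(t^2),$$

where $t>0$ is small. Direct calculation gives $x_1=(0,t^2)+O(t^3)$ and $x_2=t^3(2,1)+O(t^4)$. Hence $\nu_0$ and $\nu_1$ have directions $(1,2)$ and $(2,1)$, up to $O(t)$.

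We claim that $r_k=O(t)$ uniformly in $k$, and that for $k\ge2$ the direction of $x_k$ is within $O(t)$ of $(2,1)$ if $k$ is even and of $(1,2)$ if $k$ is odd. Assume this through $x_{k+1}$. The two directions make an angle of about $37^\circ$, so the rule rejects $x_{k-1},\dots,x_2$. For even $k\ge2$ it accepts $x_1$, at about $63^\circ$. For odd $k\ge3$ it rejects $x_1$, at about $27^\circ$, and accepts $x_0$. It also accepts $x_0$ when $k=1$. If $l$ is the accepted index, (2.1-2) give

$$x_{k+2}=-(h^Ts_{k+1})\nu_l+O(\varepsilon_k\varepsilon_{k+1}).$$

The first term has exact order $\varepsilon_l\varepsilon_{k+1}$, and $\varepsilon_k=O(t\varepsilon_l)$. This proves the claim. The error ratios alternate between exact orders $t$ and $t^2$, so convergence is only linear, on an open set of starting data.

The next theorem shows that a very weak age limit restores superlinear convergence.

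**Theorem 2.1.** Let the standard assumptions hold, and let $q_l\le q^{l+1}l!$ for all $l$ and some $q\ge1$. If $(x_0,A_0)$ is sufficiently close to $(x_*,J_*)$, then every admissible iteration with the update (1.3) is well defined, $\{A_k\}$ and $\{A_k^{-1}\}$ are bounded, $r_k\le\frac12$ for all $k$, and $\sum r_k^2<\infty$. In particular, convergence is q-superlinear.

*Proof:* Let $N_k=(Y_k-J_*S_k)S_k^+$, which is unchanged by column scaling. Column $j$ of $Y_k-J_*S_k$ has norm at most $\gamma\omega_k\|S_ke_j\|$, and $\|\hat S_k^+\|\le c$. Therefore

$$\|N_k\|_F\le\sqrt n\,\gamma c\,\omega_k. \tag{2.3}$$

With $Q_k=I-S_kS_k^+$, we have $A_{k+1}-J_*=(A_k-J_*)Q_k+N_k$. The two terms are orthogonal in the Frobenius inner product. Put $\Psi_k=\|A_k-J_*\|_F^2$ and $\eta_k=\|(A_k-J_*)s_k\|/\|s_k\|$. Since $s_k$ is a column of $S_k$, there are constants $c_1,c_2>0$ with

$$\Psi_{k+1}\le\Psi_k-c_1\eta_k^2+c_2\omega_k^2. \tag{2.4}$$

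If $\Psi_k$ and $\varepsilon_k$ are small, (1.1) gives $r_k\le\frac12$. It also gives $F(x_{k+1})=-(A_k-J_*)s_k+O(\varepsilon_k^2)$, so that $r_k=O(\eta_k+\varepsilon_k)$. Thus there are $\delta,c_3,c_4>0$ such that, whenever $\Psi_k\le\delta$ and $\varepsilon_0,\dots,\varepsilon_k\le\delta$, the matrices $A_k,A_k^{-1}$ obey fixed bounds and

$$r_k\le\tfrac12,\qquad \Psi_{k+1}+c_3r_k^2\le\Psi_k+c_4\omega_k^2. \tag{2.5}$$

Let $B=(\Psi_0+2c_4q\varepsilon_0^2)/c_3$. Start so close to the solution that $\varepsilon_0\le\delta$, $c_3B\le\delta$, and $qB\le\frac12$. We prove by induction on $k$ that (2.5) holds at all steps before $k$ and that

$$\sum_{j<k}\omega_j^2\le2q\varepsilon_0^2. \tag{2.6}$$

These hypotheses give $\Psi_k\le\delta$ and $\sum_{j<k}r_j^2\le B$. So (2.5) holds at step $k$, and the arithmetic-geometric mean inequality gives

$$\varepsilon_l^2\le\varepsilon_0^2(B/l)^l,\qquad 1\le l\le k.$$

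The errors decrease, so $\omega_j$ is the error of the oldest point selected at step $j$. By (1.7), $x_l$ is selected at most $q_l$ times. Using $l!\le l^l$,

$$\sum_{j\le k}\omega_j^2\le\sum_{l\le k}q_l\varepsilon_l^2\le q\varepsilon_0^2\sum_{l\ge0}(qB)^l\le2q\varepsilon_0^2.$$

This completes the induction and shows that $\sum r_k^2\le B$. ■

## 3. Old secant equations for unconstrained optimization

The preceding proof depends on the update only through (2.4), in which the error of the data appears squared. Section 3.1 collects facts about the symmetric updates, and Section 3.2 proves (2.4) for them. Section 3.3 considers the BFGS method with no age limit.

### 3.1. Symmetric secant equations and updates

Schnabel's Algorithm 3.1 treats the columns of $Y$ in order, and changes each as little as symmetry with the preceding columns allows. Its output $\tilde Y$ is characterized by two properties: $S^T\tilde Y$ is symmetric, and $(\tilde Y-Y)e_j$ lies in the span of $Se_1,\dots,Se_{j-1}$. It is continuous in $(S,Y)$, commutes with column scaling, and leaves the first column unchanged. Its first $j$ columns depend only on the first $j$ columns of the data.

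**Lemma 3.1.** For every symmetric $J$,

$$\|(\tilde Y-JS)S^+\|_F\le\sqrt2\,\|(Y-JS)S^+\|_F.$$

*Proof:* Write $S=UT$, where $U$ has orthonormal columns and $T$ is upper triangular. Then $(\tilde Y-Y)T^{-1}$ is $U$ times a strictly upper triangular matrix. So the symmetric matrix $U^T(\tilde Y-JS)T^{-1}$ agrees with $U^T(Y-JS)T^{-1}$ on and below the diagonal. The components orthogonal to the range of $U$ are unchanged. ■

We use two standard properties of the DFP and BFGS formulas. They are invariant under linear changes of variables. Also, each is obtained from the other by replacing $A,A_+$ with their inverses and exchanging $S$ with $Y$.

Suppose now that $Y=GS$. Here $G$ is symmetric for PSB, and symmetric and positive definite for DFP and BFGS. Let $Q$ and $\bar Q$ be the orthogonal projections onto the complements of the ranges of $S$ and $G^{1/2}S$. Substitution in (1.3-4), together with the two properties, gives

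$$\begin{aligned}
\text{Broyden:}\quad&D_+=DQ, && D=A-G,\\
\text{PSB:}\quad&D_+=QDQ, && D=A-G,\\
\text{DFP:}\quad&D_+=\bar QD\bar Q, && D=G^{-1/2}AG^{-1/2}-I,\\
\text{BFGS:}\quad&D_+=\bar QD\bar Q, && D=G^{1/2}A^{-1}G^{1/2}-I.
\end{aligned} \tag{3.1}$$

### 3.2. Superlinear convergence with factorial lifetimes

**Theorem 3.2.** Theorem 2.1 also holds for the generalized PSB, DFP, and BFGS updates.

*Proof:* It suffices to prove (2.4), for small $\Psi_k$ and $\omega_k$, with a potential $\Psi_k\ge0$ that tends to zero exactly when $A_k\to J_*$. By Lemma 3.1, $\tilde N_k=(\tilde Y_k-J_*S_k)S_k^+$ is $O(\omega_k)$.

For PSB,

$$A_{k+1}-J_*=Q_k(A_k-J_*)Q_k+(\tilde N_k+\tilde N_k^TQ_k).$$

The two terms are again orthogonal, so (2.4) holds with the same potential as before.

For BFGS, change variables after forming $\tilde Y$ so that $J_*=I$. Multiply $S$ and $\tilde Y$ on the right by a common matrix so that $S^TS=I$. This does not affect the update, and now $\tilde Y-S=O(\omega_k)$. For positive definite $M$, let $\psi(M)=\operatorname{trace}(M-I)-\log\det M$. If $M=S^TZ$ is symmetric and positive definite, let

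$$\Phi_S(Z)=\psi(M)+\|(Z-SM)M^{-1/2}\|_F^2.$$

In an orthonormal basis that begins with the columns of $S$, the update replaces the leading block $S^TAS$ by $S^T\tilde Y$ and preserves its Schur complement. So $\det A_+=\det A\,\det(S^T\tilde Y)/\det(S^TAS)$. Combining this with the trace of (1.5) gives

$$\psi(A_+)=\psi(A)-\Phi_S(AS)+\Phi_S(\tilde Y). \tag{3.2}$$

For $Z$ near $S$, $\Phi_S(Z)$ lies between two positive multiples of $\|Z-S\|_F^2$. Hence (2.4) holds with $\Psi_k=\psi(A_k)$.

For DFP, the same argument applies to $\Psi_k=\psi(A_k^{-1})$, with $S$ and $\tilde Y$ exchanged. It gives (2.4) with $\eta_k$ replaced by $\eta_k'=\|(A_k^{-1}-I)y_k\|/\|y_k\|$, where $y_k=Y_ke_1$. Since $y_k=s_k+O(\omega_k\|s_k\|)$, we have $\eta_k=O(\eta_k'+\omega_k)$, and (2.4) follows. ■

### 3.3. The BFGS method without an age limit

**Theorem 3.3.** Let the standard assumptions hold, and let $(x_0,A_0)$ be sufficiently close to $(x_*,J_*)$. Every generalized BFGS iteration that satisfies (1.6) is well defined and converges r-linearly to $x_*$. If each iterate is selected only finitely often, convergence is r-superlinear.

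*Proof:* Measure errors in the variables in which $J_*=I$. Let $s=s_k/\|s_k\|$, $m=s^TA_ks$, and

$$\phi_k=\Phi_s(A_ks)=m-1-\log m+\|A_ks-ms\|^2/m.$$

By (3.1), an update with the exact data $(s,s)$ followed by one with $(S,S)$ equals the single update with $(S,S)$. So (3.2) gives $\phi_k\le\Phi_S(A_kS)\le\psi(A_k)$. As long as $x_0,\dots,x_k$ are near $x_*$, the matrices $A_0,\dots,A_k$ are positive definite, and summing (3.2) gives

$$\sum_{j\le k}\phi_j\le\psi(A_0)+C\sum_{j<k}\omega_j^2. \tag{3.3}$$

We have $1/m\le e^{1+\phi_k}$, and $(m-1)^2=O(\phi_k)$ for $m$ near $1$. Thus

$$\frac{\|A_ks-s\|^2}{\|A_ks\|^2}\le\frac{\phi_k}{m}+\Big(1-\frac1m\Big)^2\le C\phi_ke^{2\phi_k}.$$

Since $x_{k+1}-x_*=s_k-A_ks_k+O(\varepsilon_k^2)$ and $\|A_ks_k\|=O(\varepsilon_k)$, it follows that $r_k^2\le C(\phi_k+\varepsilon_k^2)e^{2\phi_k}$. Let $b_k$ be the mean of $\phi_j+\varepsilon_j^2$ over $j<k$. Then

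$$\varepsilon_k^2\le\varepsilon_0^2\,(Cb_ke^{2b_k})^k.$$

If $\varepsilon_j\le\varepsilon_0$ for $j<k$, then (3.3) gives $b_k=O(\psi(A_0)+\varepsilon_0^2)$. By induction, $\varepsilon_k\le2^{-k}\varepsilon_0$ for all $k$. If each iterate is selected finitely often, then $\omega_k\to0$, so $b_k\to0$ and $\varepsilon_k^{1/k}\to0$. ■

## 4. Failure beyond factorial lifetimes

**Theorem 4.1.** Let $n\ge3$ and $c\ge10$. Suppose that $q_l\ge(l!)^\beta$ for some $\beta>1$ and all large $l$. Fix one of the four updates.

(a) There is a function $F$ satisfying the standard assumptions, with $\|F'(x)-I\|\le\frac12$ for all $x$, that has the following property. Every neighborhood of $(x_*,J_*)$ contains a pair $(x_0,A_0)$ from which some admissible iteration is well defined and converges to $x_*$, but

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=\infty,\qquad \sup_k\|A_k^{-1}\|=\infty.$$

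(b) For the Broyden and PSB updates there is also such a function for which every neighborhood of $(x_*,J_*)$ contains a pair from which some admissible iteration, with $p_k\le2$, reaches a singular $A_k$.

It suffices to take $n=3$, since $F$ and $A_0$ can be extended by the identity in further coordinates. We may assume that $q_l=1$ for $l<l_0$ and $q_l=(l!)^\beta$ for $l\ge l_0$, where $l_0\ge4$. These lifetimes are nondecreasing, so an admissible sequence of steps stays admissible if it is started at a later index.

The construction has two stages. In the first, old equations slow the convergence until some iterate $x_a$ has error $(a!)^{-o(1)}$. Its lifetime then exceeds any fixed power of its reciprocal error. In the second stage the iterates run along a line, while the updates alternate between $x_a$ and a point in almost the same direction. Each update is well conditioned, but together they solve an ill conditioned interpolation problem.

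### 4.1. Prescribing the function values

We choose the values $g_k=F(x_k)$ as the iteration proceeds, and define $F$ at the end. A *record* is a collection of pairs $(x_i,g_i)$. An affine map $L(x)=J(x-\xi)$ *fits* the record if

1. $\|J-I\|<1/100$, with $J$ symmetric when the update is symmetric;
2. the distances $d_i=\|x_i-\xi\|$ lie in $(0,\bar d)$, and any two differ by a factor greater than $4$;
3. $\|g_i-L(x_i)\|<d_i^2$ for all $i$.

Here $\bar d$ is a small absolute constant. The maps that fit a finite record form an open set, among symmetric maps when symmetry is required.

**Lemma 4.2.** If $L$ fits a finite or infinite record, there is an $F$ with Lipschitz continuous Jacobian such that $F(x_i)=g_i$, $F(\xi)=0$, $F'(\xi)=J$, and $\|F'-I\|\le\frac12$ everywhere. If $J$ is symmetric, $F$ is a gradient.

*Proof:* Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Set

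$$F=L+\nabla\sum_i\chi\Big(\frac{2(x-x_i)}{d_i}\Big)\,(g_i-L(x_i))^T(x-x_i).$$

The supports are disjoint and can accumulate only at $\xi$. On the $i$th support, $F-L=O(d_i^2)$, $F'-J=O(d_i)$, and $F''=O(1)$. The assertions follow if $\bar d$ is small enough. ■

Call the state of an iteration *clean* if its model $M_k(x)=g_k+A_k(x-x_k)$ fits the record accumulated so far, including $(x_k,g_k)$.

**Lemma 4.3.** From a clean state, one step with $p_k=1$ can lead to a clean state with $M_{k+1}$ arbitrarily close to $M_k$. For the symmetric updates, we can also arrange that $s_{k+1}$ lies in a plane invariant under $A_{k+1}$.

*Proof:* The point $x_{k+1}$ is the root of $M_k$. Put $g_{k+1}=tg$, with $\|g\|=1$. As $t\to0$ we have $M_{k+1}\to M_k$, uniformly in $g$. The new pair is interpolated exactly by $M_{k+1}$, at a distance of exact order $t$ from its root. So the new state is clean for small $t>0$.

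Suppose the update is symmetric. If $A_k$ has a repeated eigenvalue, then $s_k$ lies in an invariant plane. Choose $g$ in this plane, which the update then preserves. Otherwise $\det[g,A_kg,A_k^2g]$ takes both signs on the unit sphere. For small $t$ so does $\det[g,A_{k+1}g,A_{k+1}^2g]$, and we choose $g$ where it vanishes. Then $g$, and hence $s_{k+1}$, lies in an invariant plane of $A_{k+1}$. ■

### 4.2. Slowing the convergence

Starting from a clean state, apply Lemma 4.3 $l_0$ times, and renumber the last iterate as $x_0$. In the new numbering, $x_l$ has lifetime at least $24(l!)^\beta$. Let $\Pi$ be a two dimensional subspace containing $s_0$, invariant under $A_0$ in the symmetric cases.

For the matrix $J$ constructed below, let $\langle x,y\rangle$ mean $x^TJy$ in the symmetric cases and $x^Ty$ in the Broyden case. Let $|\cdot|$ be the corresponding norm and $u^*=\langle u,\cdot\rangle$. In Sections 4.2 and 4.3, angles and unit vectors refer to this inner product unless stated otherwise.

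**Lemma 4.4.** There is a map $L(x)=J(x-\xi)$ arbitrarily close to $M_0$, with $J\Pi=\Pi$ in the symmetric cases, such that the following holds after the origin is moved to $\xi$. There is an infinite admissible continuation in $\Pi$, with $p_k\le2$ and with record fitted by $L$, for which $x_k\to0$ and

$$\log(1/|x_k|)=o(k\log k). \tag{4.1}$$

Moreover, let $a$ be large, and let $\nu\in\Pi$ satisfy $|\nu|\le|x_a|^2/2$. The continuation can be changed from $g_a$ onward so that

$$g_a=J(x_a+\nu),\qquad A_{a+3}=J,\qquad x_{a+4}=0,$$

and $L$ fits the record through $x_{a+3}$.

*Proof:* Let $\rho>0$ be small. The implied constants below are independent of $k$ and $\rho$.

*The first steps.* In the Broyden case, let $v_0,v_1$ be an orthonormal basis of $\Pi$ with $v_0$ parallel to $s_0$, and put $R=R_0=v_0v_1^T+v_1v_0^T$. In the symmetric cases put $R=I$ and $R_0=s_0s_0^TA_0/(s_0^TA_0s_0)$. Define

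$$J=A_0(I+\rho R_0)^{-1}.$$

In the symmetric cases $J=A_0-\frac{\rho}{1+\rho}A_0R_0$, which is symmetric and leaves $\Pi$ invariant.

The point $x_1$ is the root of $M_0$. Choose $\xi$ so that $x_1-\xi$ lies in $\Pi$ and has length $\rho^2$. Its direction is $v_1$ in the Broyden case, and is at $45^\circ$ to $s_0$ otherwise. Then $L\to M_0$ as $\rho\to0$, so $L$ fits the existing record. Move the origin to $\xi$.

Write $g_k=J(x_k+\nu_k)$ and $A_k=J(I+E_k)$, so that (2.1) holds. We have $E_0=\rho R_0$ and $\nu_0=\rho Rx_0+O(\rho^2)$. Put $\rho_0=\rho$. For $k\ge1$ prescribe

$$\nu_k=\rho_kRx_k,\qquad \rho_k=\pm|x_k|/2,$$

with the plus sign when $k\equiv0,1\pmod4$ and the minus sign otherwise. By (1.3-5), all iterates lie in $\Pi$, and each $E_k$ maps $\Pi$ into itself and vanishes on $\Pi^\perp$.

Take $p_0=1$. Then $E_1=\rho R_0+O(\rho^2)$, so $x_2=\rho R_0x_1+O(\rho^4)$. Thus $x_2$ is parallel to $x_0$ up to an angle $O(\rho)$.

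*The selection.* Each update $k\ge1$ uses $x_k$ and one older point $x_l$. For $k\le3$ take $l=k-1$. For $k\ge4$, let $\lambda(k)$ be the least nonnegative multiple of $4$ with $k+1\le24(\lambda(k)!)^\beta$. We will choose $l$ among $\lambda(k),\dots,\lambda(k)+3$. Any such choice satisfies (1.7) and has $k-l\ge k/4$.

We show by induction that $|x_{j+1}|\le2\rho|x_j|$, that

$$|\rho_l|/2\le|x_{k+2}|/|x_{k+1}|\le2|\rho_l|, \tag{4.2}$$

and that the directions have the following pattern, to within $1^\circ$. In the Broyden case $x_j$ is parallel to $v_{j\bmod2}$. In the symmetric cases consecutive iterates make an angle of $45^\circ$.

The inductive hypotheses give $\delta_k:=|\rho_k/\rho_l|\le(2\rho)^{k-l}$. So the partial sums of $\delta_k$ are $O(\rho)$.

*The Broyden case.* Choose $l$ of parity opposite to $k$. Formulas (2.1-2), applied in $\Pi$, give

$$x_{k+2}=-(h^Ts_{k+1})\nu_l+O(|\rho_k||x_{k+1}|).$$

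Both $x_{k+1}$ and $x_l$ are nearly perpendicular to $s_k$, so $|h^Ts_{k+1}|$ is within ten percent of $|x_{k+1}|/|x_l|$. This proves (4.2). The angular deviation of $x_{k+2}$ from its pattern exceeds that of $x_l$ by at most $O(\delta_k)$, or is $O(\rho)$ if $l=0$. Hence all deviations are $O(\rho)$.

*The symmetric cases.* Let $\tau_k$ be the cotangent of the angle between $s_k$ and $x_{k+1}$. It is known before $l$ is chosen, and $\log\tau_1=O(\rho)$. For $k\ge4$, the four candidates contain two consecutive iterates of each sign. One of any two consecutive iterates makes an angle of at least $21^\circ$ with $s_k$. So we can choose $l$ such that $d=x_{k+1}-x_l$ makes an angle of at least $20^\circ$ with $s_k$, and

$$\rho_l\log\tau_k\le0. \tag{4.3}$$

Let $u\in\Pi$ be a unit vector perpendicular to $s_k$. The map $E_{k+1}$ is self-adjoint, and $E_{k+1}s_k=\nu_{k+1}-\nu_k$. Therefore

$$E_{k+1}=\sigma uu^*+O(\rho_k)$$

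for some $\sigma$. Symmetrization changes the second column of $Y_k$ by a multiple of $s_k$. So if $u'\in\Pi$ is a unit vector with $u'^Ts_k=0$, then

$$\langle u',E_{k+1}d\rangle=\langle u',\nu_{k+1}-\nu_l\rangle=\rho_l\big(\langle u',d\rangle+O(\rho|d|)\big).$$

Since $\|J-I\|<1/100$, we may take $|u'-u|\le0.02$. Also $|\langle u,d\rangle|\ge|d|\sin20^\circ$. It follows that $0.9\le\sigma/\rho_l\le1.1$.

Write $x_{k+1}=\alpha_1s_k/|s_k|+\alpha_2u$. By (2.1), up to errors $O(|\rho_k||x_{k+1}|)$,

$$s_{k+1}=-\alpha_1\frac{s_k}{|s_k|}-\frac{\alpha_2}{1+\sigma}u,\qquad x_{k+2}=\frac{\sigma\alpha_2}{1+\sigma}u.$$

This proves (4.2). Since $\tau_k=|\alpha_1/\alpha_2|$, it also gives

$$\log\tau_{k+1}=-\log\tau_k-\log(1+\sigma)+O(\delta_k).$$

The first three updates change $|\log\tau_k|$ by $O(\rho)$. After that, (4.3) gives

$$|\log\tau_{k+1}|\le\max\{|\log\tau_k|,2\rho\}+O(\delta_k).$$

Hence $\log\tau_k=O(\rho)$ for all $k$, and the pattern persists.

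In both cases $L$ fits the record. The Euclidean angle between the two columns of $S_k$ exceeds $18^\circ$, so $K(\hat S_k)<10$.

*The rate.* The numbers $z_k=\log(1/|\rho_k|)$ increase. With $m=\lambda(k)+3$, (4.2) gives $z_k\le z_5+k(z_m+1)$. By Stirling's formula, $m\log m\sim(\log k)/\beta$. Therefore

$$\frac{z_k}{k\log k}\le\Big(\frac1\beta+o(1)\Big)\frac{z_m}{m\log m}+o(1). \tag{4.4}$$

Since $m<k$ and $\beta>1$, induction shows that the left side is bounded. Since $m\to\infty$, its upper limit is at most $1/\beta$ times itself, and so is zero. This proves (4.1).

*The ending.* Set $\nu_a=\nu$ and $\nu_{a+1}=\nu_{a+2}=\nu_{a+3}=0$. For large $a$, the older points used in updates $k\le a+1$ all precede $x_a$. The estimates above require only upper bounds on $\nu_k$ and $\nu_{k+1}$, so they remain valid for these updates. At $k=a+2$ select $l=a+1$. All three points involved have exact values, so $A_{a+3}=J$ and $x_{a+4}=0$. ■

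### 4.3. Spoiling the matrix

**Lemma 4.5.** Consider a clean state, a neighborhood $\mathcal N$ of its model, and $\mu\in(0,1/10]$.

(a) There is a finite admissible continuation that ends in a clean state with model in $\mathcal N$, and contains an index $k$ with

$$\|g_{k+1}\|\ge\|g_k\|/(2\mu),\qquad \|A_k^{-1}\|\ge1/(2\mu).$$

(b) For the Broyden and PSB updates, there is a finite admissible continuation with $p_k\le2$ that ends in a singular matrix, and whose record is fitted by a map in $\mathcal N$.

Neither continuation selects a point that precedes the given state.

*Proof:* Apply Section 4.2, with $L\in\mathcal N$. For a large index $a$, put

$$\theta=|x_a|/10,\qquad N=\lceil\theta^{-3}\rceil,\qquad b=a+4,\qquad m=b+1+2N.$$

By (4.1), $m+2-a\le a!$ for large $a$. So (1.7) allows every point from $x_a$ onward to be used in all updates through $k=m+1$.

Choose an orthonormal basis $u,v$ of $\Pi$ with $x_a/|x_a|=\theta u+\sqrt{1-\theta^2}\,v$, and a unit vector $w$ perpendicular to $\Pi$. Let

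$$G=J\big(I+(\mu-1)uu^*\big).$$

Then $Gv=Jv$ and $Gw=Jw$. In the symmetric cases, $G$ is symmetric and positive definite. Use the ending of Lemma 4.4 with $\nu=(\mu-1)\theta|x_a|u$. This gives

$$g_a=Gx_a,\qquad A_{b-1}=J,\qquad x_b=0.$$

*Alternating updates.* Let $t>0$ be small, and put $t_k=t^{3^{k-b}}$, so that $t_{k+1}=t_k^3$. In the estimates as $t\to0$, the index $a$ is fixed. Prescribe

$$g_b=t_bJv,\qquad g_k=t_kJw\quad(b<k\le m).$$

Updates $b-1$ and $b$ use only the current equation. So $A_b=J+O(t)$ and $A_{b+1}=A_b+O(t_b^2)$. The $2N$ updates $k=b+1,\dots,m-1$ use the current equation together with $x_a$ and $x_b$ alternately, beginning with $x_a$ and ending with $x_b$.

Let $z=A_{b+1}^{-1}Jw$. The current secant equation shows inductively that, for $b<k\le m$,

$$A_kz=\pi_kJw,\qquad s_k=-(t_k/\pi_k)z,\qquad \pi_k=\prod_{b<j<k}(1-t_j^2). \tag{4.5}$$

These steps solve $A_ks_k=-g_k$ whatever $A_k$ does in other directions. We take (4.5) as their definition and check nonsingularity below.

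Put $J'=\pi_mA_{b+1}$ and $L'(x)=J'(x-x_{m+1})$. For $b\le k\le m$ we have $g_k=-J's_k+O(t_k^3)$ and $x_{k+1}-x_{m+1}=O(t_k^3)$. Thus

$$g_k-L'(x_k)=O(t_k^3), \tag{4.6}$$

while $\|x_k-x_{m+1}\|$ has exact order $t_k$. Also $L'\to L$ as $t\to0$. So for small $t$, $L'$ lies in $\mathcal N$ and fits the record through $x_m$.

As $t\to0$, the data of the alternating updates converge, after column scaling, to

$$S=[\,w,\ x_a/|x_a|\,]\quad\text{or}\quad S=[\,w,\ v\,],\qquad\text{with } Y=GS \text{ in both cases.} \tag{4.7}$$

Each $S$ has orthonormal columns, so (1.6) holds for small $t$. By continuity, the matrices converge to those generated from $J$ by the data (4.7), and (3.1) describes these.

In (3.1), the two projections have rank one. The Euclidean angle between their ranges is at least $c(\mu)\theta$, for some $c(\mu)>0$. The product of $2N$ alternating projections therefore has norm at most

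$$\cos^{2N-1}(c(\mu)\theta),$$

which tends to zero as $a\to\infty$. Choosing $a$ large and then $t$ small makes $A_m$ as close to $G$ as we wish.

The intermediate limiting matrices are nonsingular. For DFP and BFGS they are positive definite. For PSB, $J-G$ is positive semidefinite, so by (3.1) every $A-G$ is too. For Broyden, $A-G=(1-\mu)Juh^T$, where $h$ is obtained from $u$ by the alternating projections. One of these projects onto $u$, so $h^Tu\ge0$ and

$$\det A/\det J=\mu+(1-\mu)h^Tu>0.$$

The actual matrices are therefore nonsingular for small $t$.

*The bad step.* Prescribe $g_{m+1}=t_{m+1}Ju$ and take $p_m=1$. Then $A_{m+1}=A_m+O(t_m^2)$, so $s_{m+1}/t_{m+1}$ is as close as we wish to $-u/\mu$. Prescribe

$$g_{m+2}=g_{m+1}+J's_{m+1}.$$

Then $g_{m+2}/t_{m+1}$ is close to $(1-1/\mu)Ju$. Both inequalities in (a) hold with $k=m+1$.

*Return to a clean state.* In update $m+1$ select $x_{m+1}$, $x_m$, and $x_b$. The three directions are close to $u,w,v$, so (1.6) holds. Divided by the lengths of the steps, the columns of $Y-J'S$ are $0$, $O(t_m^2)$, and $O(t_b^2)$.

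Let $D=A_{m+2}-J'$. Then $D=O(t_b^2)$, and $D$ is $O(t_m^2)$ on the span of the first two columns of $S$. In the symmetric cases this follows by applying Lemma 3.1 to all three columns and to the first two. That span contains $z$. The new model is

$$M_{m+2}(x)=L'(x)+g_{m+1}+D(x-x_{m+1}).$$

For $b<k\le m$ the vector $x_k-x_{m+1}$ is parallel to $z$. Hence (4.6) holds with $M_{m+2}$ in place of $L'$ for all $b\le k\le m$.

The model is exact at $x_{m+1}$ and $x_{m+2}$. Their distances from its root have exact order $t_{m+1}$, with ratio close to $1/\mu-1\ge9$. Finally $M_{m+2}\to L$ as $t\to0$. So the state is clean and its model lies in $\mathcal N$. This proves (a).

*A singular matrix.* For (b), repeat the construction through $A_m$ with $\mu=-1$. Replace $v$ in the definition of $g_b$ by a unit vector $v(\kappa)\in\Pi$ that moves continuously from $v(0)=v$ to $v(1)=x_a/|x_a|$. The Broyden and PSB formulas do not require $A_k$ to be nonsingular. So (4.5) defines the sequence for every $\kappa$, and $A_m$ is continuous in $\kappa$. For small $t$, the fit by $L'$ and condition (1.6) hold uniformly in $\kappa$.

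At $\kappa=0$, $A_m$ is close to $G$, whose determinant is negative. At $\kappa=1$ all the limiting alternating updates have the same projection $Q$. They preserve the relation $(A-J)Q=0$ for Broyden, and $Q(A-J)Q=0$ for PSB. The last of them has data $Y=JS$, so by (3.1) it produces $J$, whose determinant is positive.

Thus, for small $t$, some $\kappa$ gives $\det A_m=0$. We stop that sequence at its first singular matrix. ■

### 4.4. Completing the construction

*Proof of Theorem 4.1:* Begin with $A_0=I$ and a small $x_0=g_0\ne0$. This state is clean.

For (a), apply Lemma 4.5(a) repeatedly, with $\mu\to0$. Before each application, choose a closed ball of affine maps that is centered at the current model, lies in the preceding ball, and consists of maps fitting the current record. Let $\mathcal N$ be its interior, and let the radii tend to zero.

The common point $L(x)=J_*(x-x_*)$ of these balls fits the infinite record. Lemma 4.2 supplies $F$, and the constructed sequence is an admissible iteration for $F$. It converges to $x_*$ by the second condition in the definition of a fit. Since $\frac12\varepsilon_k\le\|g_k\|\le\frac32\varepsilon_k$, both $r_k$ and $\|A_k^{-1}\|$ are unbounded.

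The pairs $(x_k,A_k)$ at which the successive applications begin converge to $(x_*,J_*)$. The tail starting at any one of them is itself an admissible iteration, and has the same properties. This proves (a).

For (b), use Lemma 4.5(b) with the same nesting of balls. After each run, let $L$ be the map that fits the accumulated record. Start a new run at a point $x_0$ sufficiently near, but different from, the root of $L$, with $g_0=L(x_0)$ and $A_0$ equal to the matrix of $L$. This state is clean. A single $F$ interpolates all the runs, and their starting pairs converge to $(x_*,J_*)$. ■

The dimension in Theorem 4.1 is the smallest possible. If $n\le2$, an update that uses an old point has $p_k=n$. While the errors are decreasing, it gives $A_{k+1}-J_*=O(\varepsilon_0)$, by (2.3) and Lemma 3.1. Every other update has $\omega_k=\varepsilon_k$ in (2.5). Local q-linear convergence therefore needs no age limit in these dimensions, although Example 2.1 shows that superlinear convergence does.

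The selections in Theorem 4.1 are chosen adversarially and the runs are extremely long. The theorem marks the limit of a convergence theory based on (1.6-7), while Example 2.1 is closer to what might be seen in computation. We have not decided the case of lifetimes $(l!)^{1+o(1)}$ that exceed every $q^{l+1}l!$, nor whether Theorem 3.3 holds for the DFP update.
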